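\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\title{Elementary Charts for the Extended Tensor-Train Manifold\\ with Shared Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Extended Tensor Train format in which several modes use one common factor matrix. Molozhavenko and Rakhuba showed that the tensors of fixed rank in this format form a smooth embedded manifold, by intersecting two tensor manifolds transversally inside a third. We give a direct proof based on the skeleton decomposition of a matrix. Once an identity block is fixed in each factor and in each core except the last, the remaining parameters can be read off from the tensor by rational formulas. They form a chart, and their number is the dimension. The proof uses no earlier theorem on tensor manifolds, and it also covers tensors whose shared modes individually have rank below the shared rank.
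\end{abstract}

\section{Introduction}\label{sec:intro}

Low-rank formats make it possible to compute with tensors that are too large to store. The Tensor Train (TT) format \citep{oseledets2011} writes each entry as a product of small matrices. The Extended Tensor Train (ETT) format additionally multiplies each mode by a factor matrix. \citet{molozhavenko2025} introduced the Shared-Factor ETT (SF-ETT) format, in which several of these matrices coincide, and developed Riemannian optimization methods for it. These methods rest on their main theorem (Theorem~5 of that paper): the tensors of fixed SF-ETT rank form a smooth embedded manifold of explicitly known dimension.

The original proof takes as input the Tucker, shared-factor Tucker and ETT manifolds, together with the tangent space and the dimension of each. It identifies the SF-ETT set with the intersection of the last two, checks that this intersection is transversal inside the first, and applies the transversal intersection theorem.

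\paragraph{Contributions}
We replace all of these ingredients with one elimination step, Lemma~\ref{lem:step}. Suppose that a factor has the identity matrix in the rows $I$. Restricting the tensor to the indices $I$ then removes that factor, \emph{however many modes it acts on}, and one matrix inversion recovers it. The same step removes the TT-cores one at a time. This gives an explicit smooth inverse of the decomposition, which is what the definition of an embedded manifold asks for. No tangent space, quotient manifold or transversality argument is needed.

We prove the theorem for all attainable ranks and at every point. This includes points that lie outside the Tucker manifold used in the original argument (Remark~\ref{rem:deficient}). The parameter count also corrects an off-by-one misprint in the dimension formula (Remark~\ref{rem:dim}).

\paragraph{Outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} fixes notation and proves the elimination step. Section~\ref{sec:format} defines the SF-ETT decomposition, applies the step repeatedly, and deduces the formula for the SF-ETT rank. Section~\ref{sec:manifold} proves the manifold theorem.

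\section{Related work}\label{sec:related}

Manifolds of fixed-rank tensors were studied by \citet{holtz2012} for the TT format and by \citet{uschmajew2013} for the hierarchical format, which includes ETT. The latter work uses a quotient by a Lie group action. \citet{falco2015} construct charts for tree-based formats from Grassmannians of minimal subspaces. These formats have no shared factors. The shared-factor Tucker manifold is due to \citet{peshekhonov2024}, as is the description of the shared rank by concatenated matricizations. The only earlier proof of the SF-ETT theorem known to us is that of \citet{molozhavenko2025}.

Our tool, the skeleton decomposition, is classical; see \citet{goreinov1997}. Sweeping it along a tensor train is the idea behind TT-cross approximation \citep{oseledets2010}. Exact recovery from a minimal number of entries is treated by \citet{savostyanov2014} for TT tensors and by \citet{zhang2019} for Tucker tensors.

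The work closest to ours in method is \citet[Section~6]{borovik2025}. They use successive skeleton decompositions with identity blocks to parametrize a dense open subset of the TT variety, and they obtain its dimension from this parametrization. The TT steps of Algorithm~\ref{alg:elim} are essentially their procedure. \citet{vilmart2026} uses a related elimination to define a normal form for tensor trains. What we add is the observation that a shared factor can be eliminated by the same step, so that one sweep yields a chart around every point of the SF-ETT set. The proofs below do not rely on any result of these papers.

\section{Preliminaries}\label{sec:prelim}

We write $A[I,J]$ for the submatrix of $A$ with rows $I$ and columns $J$, and a colon stands for all rows or all columns. A \emph{pivot} of size $r$ is a pair $(I,J)$ such that $A[I,J]$ is an invertible $r\times r$ matrix. The rank of a nonzero matrix is the largest size of a pivot.

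\subsection{Tensor matricizations and unfoldings}

Let $\X\in\R^{n_1\times\dots\times n_d}$. A mode-$k$ fiber of $\X$ is a vector obtained by fixing all indices except the $k$-th. The \emph{matricization} $\X_{(k)}$ has these fibers as its columns. The \emph{unfolding} $\X^{<k>}$ arranges the entries of $\X$ in a matrix with row index $(i_1,\dots,i_k)$ and column index $(i_{k+1},\dots,i_d)$. For a three-dimensional tensor $W$ we put $L(W)=W^{<2>}$.

Let $S$ be a nonempty set of modes of equal size. We denote by $\X_{(S)}$ the matrices $\X_{(k)}$, $k\in S$, placed side by side. The tensor $\X\times_S B$ is obtained by multiplying all mode-$k$ fibers by the matrix $B$, for each $k\in S$ in turn. Multiplications in different modes commute, so any one of them may be performed last. Consequently,
\begin{equation}\label{eq:rules}
(\X\times_S B)\times_S C=\X\times_S(CB),
\qquad
\im\,(\X\times_S B)_{(S)}\subseteq\im B .
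\end{equation}

\subsection{Skeleton decomposition in several modes}

\begin{lemma}[Elimination step]\label{lem:step}
Let $S$ be a set of modes of a tensor $\Y$, all of size $n$, and let $(I,J)$ be a pivot of size $r$ of $A=\Y_{(S)}$. Let $\Y'$ be the subtensor of $\Y$ in which the index of every mode in $S$ is restricted to $I$, and put
\[
B=A[:,J]\,A[I,J]^{-1},\qquad\text{so that}\quad B[I,:]=\Id_r .
\]
\begin{enumerate}
\item[(a)] If $\rank A=r$, then $\Y=\Y'\times_S B$.
\item[(b)] If $\Y=\Z\times_S C$ with $C[I,:]=\Id_r$, then $\Z=\Y'$ and $C=B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=\Id_n[I,:]$. Then $\Y'=\Y\times_S R$ and $RB=\Id_r$.

(a) The columns of $B$ are $r$ independent vectors in $\im A$, so they span it. Since $BRB=B$, the matrix $BR$ fixes every column of $A$, that is, every fiber of $\Y$ in every mode of $S$. Hence $\Y=\Y\times_S(BR)=\Y'\times_S B$.

(b) Since $RC=\Id_r$, we have $\Y'=\Z\times_S(RC)=\Z$. By \eqref{eq:rules}, $A=CH$ for some matrix $H$, and multiplying by $R$ gives $H=A[I,:]$. Thus $A[:,J]=C\,A[I,J]$, which means $C=B$.
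\end{proof}

\section{Shared-Factor Extended Tensor Train decomposition}\label{sec:format}

Let $d=d_t+d_s$ with $d_t\ge0$ and $d_s>0$, and let the last $d_s$ modes have a common size $n_s$. Put $p=d_t+1$ and divide the modes into the groups
\[
S_1=\{1\},\quad\dots,\quad S_{d_t}=\{d_t\},\qquad S_p=\{d_t+1,\dots,d\}.
\]
The rank parameters are positive integers $\mathbf r^{tt}=(r^{tt}_1,\dots,r^{tt}_{d-1})$ and $\mathbf r^{ts}=(r^t_1,\dots,r^t_{d_t},r^t_s)$. We set $r^{tt}_0=r^{tt}_d=1$, and $n_k=n_s$, $r^t_k=r^t_s$ for $k>d_t$.

Cores $W^{(k)}\in\R^{r^{tt}_{k-1}\times r^t_k\times r^{tt}_k}$, with slices $W^{(k)}(i)=W^{(k)}(:,i,:)$, define the TT tensor $\T(W^{(1)},\dots,W^{(d)})$ whose entries are $W^{(1)}(i_1)\cdots W^{(d)}(i_d)$. An \emph{SF-ETT decomposition} of $\X$ is a representation
\begin{equation}\label{eq:format}
\X=\T\bigl(W^{(1)},\dots,W^{(d)}\bigr)\times_{S_p}U^{(p)}\cdots\times_{S_1}U^{(1)},
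\qquad U^{(j)}\in\R^{n_j\times r^t_j}.
\end{equation}
The matrix $U^{(p)}$ is the shared factor.

To treat factors and cores alike, put $q=p+d-1$. To each $\ell=1,\dots,q$ we attach a rank parameter $r_\ell$, a matrix $B_\ell$ with $r_\ell$ columns, a set of modes $S_\ell$, and a matrix $F_\ell(\X)$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cccc}
 & r_\ell & B_\ell & S_\ell & F_\ell(\X)\\ \hline
\ell=j,\quad 1\le j\le p & r^t_j & U^{(j)} & S_j & \X_{(S_j)}\\
\ell=p+k,\quad 1\le k\le d-1 & r^{tt}_k & L(W^{(k)}) & \{1\} & \X^{<k>}
\end{array}
\]
The last core is stored as the vector $w=L(W^{(d)})$. We write $\theta=(B_1,\dots,B_q,w)$ and denote the right-hand side of \eqref{eq:format} by $\Phi(\theta)$. The map $\Phi$ is polynomial, and
\begin{equation}\label{eq:upper}
\rank F_\ell(\Phi(\theta))\le r_\ell,\qquad \ell=1,\dots,q .
\end{equation}
For $\ell\le p$ this follows from \eqref{eq:rules}, applying $U^{(\ell)}$ last. For $\ell=p+k$, the sum over the index joining $W^{(k)}$ to $W^{(k+1)}$ writes the unfolding as a sum of $r^{tt}_k$ matrices of rank at most one.

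\subsection{SF-ETT elimination}

Evaluating \eqref{eq:format} from the last core backwards gives the chain
\begin{equation}\label{eq:chain}
\Y_q=w,\qquad
\Y_{\ell-1}=\Y_\ell\times_{S_\ell}B_\ell\quad(\ell=q,\dots,1),\qquad
\Phi(\theta)=\Y_0 .
\end{equation}
Here $\Y_p=\T(W^{(1)},\dots,W^{(d)})$. For $\ell=p+k>p$, the tensor $\Y_\ell$ has the entries
\[
\Y_{p+k}\bigl((\alpha,i_{k+1}),i_{k+2},\dots,i_d\bigr)
=\bigl(W^{(k+1)}(i_{k+1})\cdots W^{(d)}(i_d)\bigr)_\alpha ,
\]
and its first mode $(\alpha,i_{k+1})$ is split into two before $B_\ell$ acts on $\alpha$. Algorithm~\ref{alg:elim} undoes the chain one link at a time.

\begin{algorithm}[ht]
\caption{SF-ETT elimination}\label{alg:elim}
\begin{algorithmic}[1]
\Require a nonzero tensor $\X\in\R^{n_1\times\dots\times n_d}$.
\Ensure $\theta=(B_1,\dots,B_q,w)$ with rank parameters $|I_\ell|$ and $B_\ell[I_\ell,:]=\Id$.
\State $\Y_0:=\X$;
\For{$\ell=1,\dots,q$}
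  \State $A_\ell:=(\Y_{\ell-1})_{(S_\ell)}$; take a pivot $(I_\ell,J_\ell)$ of $A_\ell$;
  \State $B_\ell:=A_\ell[:,J_\ell]\,A_\ell[I_\ell,J_\ell]^{-1}$;
  \State $\Y_\ell:=\Y_{\ell-1}$ with every mode in $S_\ell$ restricted to $I_\ell$;
  \State if $\ell>p$, merge the first two modes of $\Y_\ell$;
\EndFor
\State \Return $(B_1,\dots,B_q,\Y_q)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
Every run of Algorithm~\ref{alg:elim} has the following properties.
\begin{enumerate}
\item[(a)] If $\rank A_\ell=|I_\ell|$ for all $\ell$, then the output $\theta$ satisfies $\Phi(\theta)=\X$.
\item[(b)] If $\X=\Phi(C_1,\dots,C_q,v)$ with $C_\ell[I_\ell,:]=\Id$ for all $\ell$, then the output is $(C_1,\dots,C_q,v)$.
\item[(c)] $A_\ell$ is a submatrix of $F_\ell(\X)$ whose position depends only on $I_1,\dots,I_{\ell-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:step}(a) gives each link of \eqref{eq:chain}.

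(b) Apply Lemma~\ref{lem:step}(b) for $\ell=1,\dots,q$ in turn. Step $\ell$ recovers $C_\ell$ and the $\ell$-th tensor of the chain \eqref{eq:chain} for $(C_1,\dots,C_q,v)$. The last of these tensors is $v$.

(c) The tensors $\Y_\ell$ arise from $\X$ only by restricting and merging indices. For $\ell\le p$, the columns of $A_\ell$ are therefore fibers of $\X$ in the modes $S_\ell$. For $\ell=p+k$, the rows of $A_\ell$ are indexed by some of the tuples $(i_1,\dots,i_k)$, and its columns by some of the tuples $(i_{k+1},\dots,i_d)$.
\end{proof}

\subsection{SF-ETT ranks}

The \emph{SF-ETT rank} of a nonzero tensor is the componentwise smallest tuple of rank parameters for which \eqref{eq:format} is possible. Its existence and value, given in \citet[Theorem~1]{molozhavenko2025}, also follow from the elimination.

\begin{proposition}\label{prop:rank}
The SF-ETT rank of $\X\ne0$ is given by $r_\ell=\rank F_\ell(\X)$, $\ell=1,\dots,q$. If Algorithm~\ref{alg:elim} takes a largest pivot at each step, then $|I_\ell|=r_\ell$.
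\end{proposition}

\begin{proof}
Take a largest pivot at each step. This is possible because, by Lemma~\ref{lem:step}(a), $\Y_{\ell-1}\neq0$ implies $\Y_\ell\ne0$. By Lemma~\ref{lem:sweep}(a), the output is a decomposition of $\X$ with rank parameters $|I_\ell|$. By Lemma~\ref{lem:sweep}(c), $|I_\ell|\le\rank F_\ell(\X)$. By \eqref{eq:upper}, no decomposition of $\X$ has its $\ell$-th parameter below $\rank F_\ell(\X)$.
\end{proof}

\section{Shared-Factor Extended Tensor Train manifold}\label{sec:manifold}

Let $\M=\mathrm{SFETT}(\mathbf r^{tt},\mathbf r^{ts})$ be the set of tensors of SF-ETT rank $(\mathbf r^{tt},\mathbf r^{ts})$. We assume that this rank is attainable, so that $\M$ is nonempty. By Proposition~\ref{prop:rank},
\[
\M=\bigl\{\X\in\R^{n_1\times\dots\times n_d}:\ \rank F_\ell(\X)=r_\ell\ \text{ for }\ell=1,\dots,q\bigr\}.
\]

\subsection{Smoothness of the SF-ETT manifold}

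Recall that a subset of a Euclidean space is a smooth embedded submanifold of dimension $D$ if each of its points has a relatively open neighborhood that is the homeomorphic image of an open subset of $\R^D$ under a smooth immersion.

\begin{theorem}\label{thm:main}
The set $\mathrm{SFETT}(\mathbf r^{tt},\mathbf r^{ts})$ is a smooth embedded submanifold of the space $\R^{n_1\times\dots\times n_{d_t}\times n_s\times\dots\times n_s}$, of dimension
\begin{equation}\label{eq:dim}
D=\sum_{k=1}^{d}r^{tt}_{k-1}r^t_k\,r^{tt}_k-\sum_{k=1}^{d-1}(r^{tt}_k)^2
+\sum_{j=1}^{d_t}r^t_j(n_j-r^t_j)+r^t_s(n_s-r^t_s).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\X_0\in\M$. Run Algorithm~\ref{alg:elim} on $\X_0$ with largest pivots, and keep the resulting index sets $I_\ell,J_\ell$ fixed from now on. By Proposition~\ref{prop:rank}, $|I_\ell|=r_\ell$. By Lemma~\ref{lem:sweep}(c), each $A_\ell$ is now a submatrix $A_\ell(\X)$ of $F_\ell(\X)$ in a fixed position, and so is defined for every tensor $\X$. Put
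\begin{align*}
\Omega&=\{\X:\ \det A_\ell(\X)[I_\ell,J_\ell]\ne0\ \text{ for all }\ell\},\\
\Theta&=\{(B_1,\dots,B_q,w):\ B_\ell[I_\ell,:]=\Id_{r_\ell}\ \text{ for all }\ell\},\\
V&=\{\theta\in\Theta:\ \Phi(\theta)\in\Omega\}.
\end{align*}
The set $\Omega$ is an open neighborhood of $\X_0$ in the space of all tensors. The set $\Theta$ is an affine space, obtained by fixing $\sum_\ell r_\ell^2$ entries of the cores and factors, so its dimension is $D$. The set $V$ is open in $\Theta$.

With the fixed pivots, the algorithm defines a map $\Psi\colon\Omega\to\Theta$. It is smooth, since its entries are rational functions whose denominators do not vanish on $\Omega$. Moreover,
\begin{equation}\label{eq:lower}
r_\ell\le\rank A_\ell(\X)\le\rank F_\ell(\X)\qquad\text{for all }\X\in\Omega .
\end{equation}

If $\theta\in V$, then $\Phi(\theta)\in\M\cap\Omega$ by \eqref{eq:upper} and \eqref{eq:lower}, and Lemma~\ref{lem:sweep}(b) gives $\Psi(\Phi(\theta))=\theta$.

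Conversely, if $\X\in\M\cap\Omega$, then \eqref{eq:lower} forces $\rank A_\ell(\X)=r_\ell$, and Lemma~\ref{lem:sweep}(a) gives $\Phi(\Psi(\X))=\X$. In particular, $\Psi(\X)\in V$.

Thus $\Phi\colon V\to\M\cap\Omega$ is a homeomorphism, whose inverse is the restriction of $\Psi$. It is an immersion, because differentiating $\Psi\circ\Phi=\mathrm{id}_V$ shows that its differential has a left inverse.
\end{proof}

\begin{remark}\label{rem:dim}
In \citet[Theorem~5]{molozhavenko2025} the second sum in \eqref{eq:dim} runs up to $d$, which subtracts an additional $(r^{tt}_d)^2=1$. That upper limit is a misprint. For $d_t=d_s=1$ and all ranks equal to $r$, the set $\M$ consists of the $n_1\times n_s$ matrices of rank $r$, and \eqref{eq:dim} gives their familiar dimension $r(n_1+n_s-r)$.
\end{remark}

\begin{remark}\label{rem:deficient}
The transversality argument takes place among the tensors of Tucker rank $(r^t_1,\dots,r^t_{d_t},r^t_s,\dots,r^t_s)$. It therefore needs $\rank\X_{(k)}=r^t_s$ for each shared mode $k$, which does not follow from the definition of the SF-ETT rank. For example, take $d=d_s=2$, $r^{tt}_1=1$ and $r^t_s=2$. Then $\M$ consists of the matrices $uv^\top$ with $u,v$ linearly independent, and both matricizations have rank one. Theorem~\ref{thm:main} covers this case and gives $D=2n_s-1$.

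If the conditions $\rank\X_{(k)}=r^t_s$, $k>d_t$, are instead made part of the definition, they cut out an open subset of $\M$, since $\rank\X_{(k)}\le r^t_s$ throughout $\M$. The theorem therefore holds under that reading too.
\end{remark}

\subsection{Tangent space}

The tangent space is now a consequence of the chart. Let $\X\in\M\cap\Omega$ and $\theta=\Psi(\X)$. Every $\xi\in T_\X\M$ has a unique representation
\[
\xi=\mathrm D\Phi(\theta)\bigl[\dot B_1,\dots,\dot B_q,\dot w\bigr],
\qquad \dot B_\ell[I_\ell,:]=0\quad(\ell=1,\dots,q).
\]
By the product rule, $\xi$ is a sum of $2d$ copies of \eqref{eq:format}, each with one core or one occurrence of a factor replaced by its variation. The $d_s$ occurrences of the shared factor all receive the same variation $\dot B_p$. The vanishing pivot rows play the role of the usual orthogonal gauge conditions.

\section{Conclusion}

Skeleton elimination with fixed pivots inverts the SF-ETT decomposition near any tensor of the given rank. This yields smoothness, the embedding and the dimension together. The argument uses only that $S_1,\dots,S_p$ partition the modes and that modes in one group have equal size. It therefore also applies to several shared factors acting on arbitrary, not necessarily adjacent, groups of modes. Each distinct $n\times r$ factor contributes $r(n-r)$ to the dimension.

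\end{document}
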